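# Polylogarithmically many genomes suffice to learn a Markov model with common transitions in edit distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a Markov sequence model in Hellinger distance can require as many sequences as there are letters in each one, which rules out whole genomes. We measure error instead by the edit distance between a generated sequence and a fresh one, under the best coupling. Suppose $N$ sequences of mean length $\ell$ come from a Markov model of known lag, and every possible transition occurs in a sequence with probability at least $\pi$. We prove that a uniformly random reassembly of the pooled kmer counts has expected error $O(\log^{5/2}(2N\ell)/\sqrt{N\pi})$ per letter. The constant is absolute, and nothing is assumed about mixing or the shape of the de Bruijn graph. Rare transitions are allowed at the price of an explicit extra term. Using alphabets that grow with $\ell$, we show that the rate is optimal up to logarithms, that order $\log\ell$ sequences are necessary, and that rare rearrangements can raise the requirement to order $\sqrt\ell$.

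## 1 Introduction

Generative sequence models can be studied in two regimes. In the "many sequence case", the data-generating distribution is fixed and the number of sequences $N$ grows. Amin, Weinstein and Marks [2] work in this regime when they prove Hellinger contraction for their Bayesian embedded autoregressive (BEAR) model. Whole genomes belong to the "long sequence case", where both the mean length $\ell$ and the number of parameters far exceed $N$. Hellinger distance is uninformative here: even $\ell$ independent binary sites require $N$ of order $\ell$.

Per-letter losses such as perplexity remain informative, but they do not control the generated sequences. Suppose the truth chooses one of two unrelated genomes with probability $1/4$, and the model chooses it with probability $3/4$. The divergence per letter vanishes, yet under any coupling half of all samples are the wrong genome. We therefore ask for a coupling under which a generated sequence and a fresh one differ by $o(\ell)$ edits.

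This loss is a variable-length relative of Ornstein's $\bar d$ distance. Ornstein and Weiss [11] proved $\bar d$-consistency for each fixed Bernoulli process. Csiszár and Talata [6, 13] obtained rates under non-nullness and continuity conditions. Bounds without mixing assumptions are available for the transition matrix [5] and for a divergence rate [3]. The standard passage from divergence to transport, due to Marton [9] (see also [12]), costs a factor depending on the mixing time. A chain that walks along a genome takes at least a genome length to mix, so this route again asks for as many genomes as parameters.

We show that polylogarithmically many can suffice. Assume a well-specified Markov model whose transitions each appear in a fraction at least $\pi$ of sequences. Then error $\epsilon$ per letter is attained once

$$N\ge C\,\frac{\log^5(2N\ell)}{\pi\epsilon^2}.$$

The graph may contain arbitrary repeats and cycles. The estimator is the kmer shuffle of Altschul and Erickson [1], applied to the pooled data.

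The proof studies sparse random subsamples of a sequence, which we call skeletons. Section 2 defines the estimator and a measure of rare variation. Section 3 bounds edit error by information about skeletons, for any finite Markov chain. Section 4 bounds how much pooled counts reveal about a skeleton. Section 5 combines these into the main result, Theorem 7, and derives a version for a single trajectory. Section 6 gives the lower bounds.

### 1.1 Notation

As in [2], $\mathcal M_L$ denotes the lag $L\ge1$ Markov models on a finite alphabet that start from a padded context and almost surely emit a stop symbol. Call the initial context $o$, and let the stop symbol lead back to $o$. A sequence $X$ of length $|X|=m$ is then an *excursion* $k_0=o,k_1,\dots,k_m=o$ of a finite Markov chain whose states are kmers. We ignore states and transitions of probability zero. The *frequency* of a state or transition is the probability that an excursion contains it.

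Let $d$ be the Levenshtein distance, and set

$$W(q,p)=\inf\mathbb E\,d(X,X'),$$

the infimum being over couplings of $X\sim q$ and $X'\sim p$. We apply $d$ to the strings of states $k_1\cdots k_m$. Each state determines its last letter, so our upper bounds also hold for strings of letters. For $L=1$ the two distances agree.

We write $H$ for entropy, $I$ for mutual information, and $\mathsf h^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. Recall that $\mathsf h^2\le\mathrm{KL}$ and $\mathsf h^2\le2\,\mathrm{TV}$. The letters $C,c$ denote positive absolute constants that may change between lines. Throughout,

$$R=2N\ell,\qquad\Lambda=\log R.$$

## 2 Generation by random reassembly

In this section we define the estimator and the quantity that will govern its error. Let $X_1,\dots,X_N\sim p\in\mathcal M_L$ be iid, with $\ell=\mathbb E|X_1|$. Let $F$ be their pooled transition counts, the statistic on which BEAR models are trained.

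**Definition 1 (Reassembly estimator).** Draw a uniformly random ordered $N$-tuple of sequences with pooled counts $F$. The estimator $\hat p$ is the law of its first member.

These tuples are the Eulerian circuits from $o$ in the multigraph with edge multiplicities $F$. They can be sampled in time polynomial in the size of the data [8].

**Proposition 1.** *$\hat p=\mathrm{Law}(X_1\mid F)$. In particular, $\mathbb E\,W(\hat p,p)\le2\ell$.*

*Proof.* The probability of a tuple depends only on its pooled counts, so the tuple is uniform given $F$. Hence $\mathbb E\hat p=p$. Now use $d(x,y)\le|x|+|y|$. ∎

We next quantify rare variation. A rare substitution should matter little, since the sequence soon rejoins a path that many other sequences follow. A rare translocation may matter a great deal.

**Definition 2 (Reach and rare variant burden).** Fix $\pi\in(0,1]$. The *trace* $Y=(y_0,\dots,y_m)$ of $X$ is obtained by deleting all states of frequency less than $\pi$.

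- The *window* of radius $r\ge0$ around step $t$ is the subpath from $y_{(t-1-r)\vee0}$ to $y_{(t+r)\wedge m}$.
- A pair $(u,w)$ is *$\tau$-supported* if, with probability at least $\pi$, the trace contains $w$ between $1$ and $\tau$ steps after an occurrence of $u$.
- The *reach* $\rho_t$ is the least integer $\tau\ge1$ such that some window of radius less than $\tau$ around step $t$ has $\tau$-supported endpoints. It is infinite if there is none.

The *burden* is

$$\mu(\pi)=\frac1\ell\,\mathbb E\Big[|X|-|Y|+\sum_{t=1}^{|Y|}(\rho_t-1)\Big].$$

A transition of frequency at least $\pi$ has reach one. So $\mu(\pi)=0$ if every transition has frequency at least $\pi$. An isolated rare variant that rewrites $b$ letters of a common haplotype using novel kmers adds $O(b+L)$ to the bracket.

Given $\tau$, a *$(u,w)$-link* is a subpath from $u$ to $w$, of between $1$ and $\tau$ steps, with neither $u$ nor $w$ in its interior. A pair is $\tau$-supported exactly when such a link occurs with probability at least $\pi$.

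**Lemma 2.** *In an excursion of a finite Markov chain, let $Z$ count either the departures from a fixed state or the $(u,w)$-links. Suppose $P(Z>0)\ge\pi$, and put $g=\mathbb EZ$. Then $\mathbb EZ^2\le2g^2/\pi$, and*

$$P(Z>tg/\pi)\le2e^{-t/2},\qquad P(|\bar Z_n-g|>g/2)\le2e^{-cn\pi},$$

*where $\bar Z_n$ is the mean of $n$ independent copies.*

*Proof.* Distinct $(u,w)$-links share no step, and each ends at $w$ at a stopping time. In both cases the strong Markov property therefore makes $Z$ geometric given $Z>0$. A geometric variable on $\{1,2,\dots\}$ with mean $M$ has $r$th moment at most $r!M^r$. Thus $\mathbb E(Z/g)^r\le r!\,\pi^{1-r}$ for $r\ge1$.

This gives the second moment bound. It also gives $\mathbb Ee^{\pi Z/2g}\le2$, and hence the first tail bound. The second tail bound is Bernstein's inequality [4, Section 2.8]. ∎

## 3 Transport without mixing

In this section we bound edit error by information. One nat about the large-scale route of a sequence can move $\ell$ letters, whereas one nat about a single site moves only a few. We separate these effects by sampling from coarse scales to fine ones. At each scale the Markov property supplies a product measure, to which we apply Marton's sequential coupling [9].

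**Definition 3 (Skeleton).** Mark each interior position of an excursion independently with probability $1/\tau$. The *skeleton* $S_\tau$ is the ordered list of states at marked positions. The positions themselves are not recorded.

**Theorem 3.** *Let $X\sim p$ be an excursion of a finite Markov chain. Suppose $\mathbb E|X|\le\ell$ and $\mathbb E|X|^2\le2^{J+2}\ell$ for an integer $J\ge0$. Let $F$ be any discrete random variable, with $(X,F)$ independent of the marking coins. Then*

$$\mathbb E\,W(\mathrm{Law}(X\mid F),p)\le4\sum_{j=0}^J\sqrt{2^j\ell\;I(S_{2^j};F)}.$$

*Proof.* Give each interior position an independent level in $\{0,\dots,J\}$, which is at least $j$ with probability $2^{-j}$. Let $\bar S_j$ list the states and levels at positions of level at least $j$, so that $\bar S_{J+1}$ is empty. Then $\bar S_j$ determines $\bar S_{j+1}$. It is a skeleton with independent labels attached, so $I(\bar S_j;F)=I(S_{2^j};F)$.

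Define a law $q_j$ on levelled excursions as follows. Draw $\bar S_j$ from its conditional law given $F$. Then complete the excursion from its conditional law given $\bar S_j$ alone. Ignoring levels, $q_0=\mathrm{Law}(X\mid F)$ and $q_{J+1}=p$. Averaged over $F$, each $q_j$ is the original law of the levelled excursion.

We couple $q_j$ with $q_{j+1}$. They give $\bar S_{j+1}$ the same law, so use the same value for both. It cuts the excursion into segments, which are independent under $q_{j+1}$ by the Markov property. Let $g_i$ be the law of segment $i$ under $q_{j+1}$. Let $f_i$ be its law under $q_j$ given the earlier segments. By the chain rule,

$$\mathbb E\sum_i\mathrm{KL}(f_i\|g_i)=I(\bar S_j;F\mid\bar S_{j+1})\le I(S_{2^j};F).\tag{1}$$

Couple $f_i$ and $g_i$ maximally, one segment after another. Charge two unequal segments the sum of their lengths. The expected charge at segment $i$ is

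$$\sum_y|y|\,|f_i(y)-g_i(y)|\le\Big(2\,\mathrm{KL}(f_i\|g_i)\sum_y|y|^2\big(f_i(y)+g_i(y)\big)\Big)^{1/2},\tag{2}$$

by Cauchy–Schwarz and $\mathsf h^2\le\mathrm{KL}$.

The sum of squared segment lengths counts ordered pairs of steps in a common segment. For $j<J$, two steps at distance $t$ share a segment with probability $(1-2^{-j-1})^t$. So the sum has mean at most $2^{j+2}\ell$ under the original law. For $j=J$ this is assumed. After averaging over $F$, the bound holds for both sides of the coupling.

Summing (2), and applying Cauchy–Schwarz with (1), gives

$$\mathbb E\,W(q_j,q_{j+1})\le\big(4\cdot2^{j+2}\ell\,I(S_{2^j};F)\big)^{1/2}.$$

The triangle inequality finishes the proof. ∎

## 4 Information in pooled counts

To use Theorem 3 we need $I(S_\tau;F)\ll\ell/\tau$ at every scale. Counting parameters suggests only that the information is of order $\ell/N$, which fails once $\tau>N$. In this section we show that the counts reveal a small *fraction* of the entropy of each skeleton, apart from a term due to rare steps. The analogous contraction of variances for iid sums is due to Dembo, Kagan and Shepp [7]. We need it for entropy, in dimension far above $N$.

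Throughout the section, $X_1,X_2,\dots$ are iid excursions of a chain with mean length at most $\ell$. Every *state* has frequency at least $\pi$, but transitions may be rare. We assume $N\pi\ge C_0\Lambda$ for a large absolute constant $C_0$.

Let $G_k\ge\pi$ be the expected number of departures from $k$. Since $\sum_kG_k\le\ell$, there are at most $\ell/\pi\le R$ states. Lemma 2 and Minkowski's inequality give

$$\mathbb E|X_1|^2\le2\ell^2/\pi.\tag{3}$$

Fix an integer $\tau\ge1$, and write "supported" for $\tau$-supported. Let $S$ be the skeleton $S_\tau$ of $X_1$, and let $F$ be the pooled counts of $X_1,\dots,X_N$.

Call a step of $X_1$ *sheltered* if it has a window with supported endpoints and the smallest such window has no marked interior position. Let $b_\tau$ be the expected number of unsheltered steps.

### 4.1 Reduction to independent variables

We use the familiar construction of a Markov chain from stacks of cards (see [16] for its urn form). Each card at state $k$ shows an independent draw from the transition law at $k$. On leaving $k$, the walk draws the top card there and moves to the state shown.

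The stack at $k$ has two parts. On top is a *deck* of $m_k=\lceil NG_k/4\rceil$ labelled cards, sorted in increasing order of independent uniform *priorities* in $[0,1]$. Below it is an infinite *reserve*. Let $\xi=(\xi_\alpha)$ be the faces of the deck cards, $\eta$ their priorities, and $\zeta$ the reserves. There are at most $R$ deck cards.

Put $N'=\lfloor N/8\rfloor$ and $\theta=C_2\Lambda/(N\pi)$. Let $g_{uw}$ be the expected number of $(u,w)$-links in an excursion. Choose constants $C_1\ll C_2\ll C_0$. Then $\theta\le1/2$, and each of the following events fails with probability at most $R^{-50}$.

- $E_1$: the first $N$ excursions draw a reserve card at every state.
- $E_2$: the first $N'$ excursions draw no reserve card. Moreover, for every supported pair, $X_1$ has at most $C_1\Lambda g_{uw}/\pi$ links, and $X_2,\dots,X_{N'}$ together have at least $(N'-1)g_{uw}/2$.
- $E_3$: $X_1$ draws only deck cards of priority at most $\theta$.

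For $E_1$ and $E_2$, apply Lemma 2 and a union bound over states and pairs. For $E_3$, Lemma 2 bounds the draws at $k$ by $C_1\Lambda G_k/\pi$. The number of cards at $k$ with priority at most $\theta$ is binomial with mean at least $C_2\Lambda G_k/(4\pi)\ge C_2\Lambda/4$, so Chernoff's bound applies.

**Lemma 4.** $I(S;F)\le I(S;\xi)+CR^{-10}$.

*Proof.* We use the last-exit lemma from the proof of the BEST theorem [15]. Suppose the first $N$ excursions draw $n_k$ cards at each state $k$. If the first $n_k-1$ cards at each state are reordered arbitrarily, the first $N$ excursions still draw exactly the same cards.

On $E_1$, the last card drawn at each state is a reserve card. So the event $E_1$, and the value of $F$ on it, are determined by $(\xi,\zeta)$. Likewise, the event that $X_1$ draws no reserve card, and the value of $X_1$ on it, are determined by $(\xi,\eta)$. Since $\xi,\eta,\zeta$ are independent,

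$$I(S;F\mid\xi)\le I(X_1;F\mid\xi)\le H(X_1\mid\xi,\eta)+H(F\mid\xi,\zeta).$$

On the exceptional events, encode the excursions using $\Lambda$ nats per step. By Cauchy–Schwarz and (3), the right side is at most

$$(N+1)\Lambda\,(2\ell^2R^{-50}/\pi)^{1/2}\le CR^{-10}.$$

Finally, $I(S;F)\le I(S;\xi)+I(S;F\mid\xi)$. ∎

### 4.2 A switching argument

For a deck card $\alpha$, define

$$U_\alpha=\mathbb 1\{\eta_\alpha\le\theta\},\qquad\beta_\alpha=P(U_\alpha=1\mid S,\xi).$$

We show that the skeleton seldom raises this probability much above its prior value $\theta$. The reason is that a sheltered card can be traded to many other sequences without changing $S$. The double counting is in the style of switching arguments for random graphs [10].

**Lemma 5.** *There are random variables $\gamma_\alpha\ge0$ such that $\beta_\alpha\le2\theta+\gamma_\alpha$ and $\mathbb E\sum_\alpha\gamma_\alpha\le b_\tau+R^{-49}$.*

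*Proof.* First fix all randomness except $\eta_\alpha$. Then $X_1$ avoids $\alpha$ exactly when $\eta_\alpha$ exceeds a threshold, and on that event $S$ does not depend on $\eta_\alpha$. Therefore

$$P(U_\alpha=1,\ X_1\text{ avoids }\alpha\mid S,\xi)\le\theta.$$

Let $A_\alpha$ be the event that $E_2$ holds and $X_1$ draws $\alpha$ at a sheltered step. We claim that

$$P(A_\alpha\mid S,\xi)\le\theta.\tag{4}$$

The lemma then follows by taking

$$\gamma_\alpha=P(E_2^c\mid S,\xi)+P(X_1\text{ draws }\alpha\text{ at an unsheltered step}\mid S,\xi).$$

To prove (4), fix $\xi$ and a value $s$ of $S$. A *configuration* $\omega$ specifies the first $N'$ excursions as sequences of distinct deck cards, together with the marks on the first excursion. If it uses $n_k$ cards at state $k$, its probability given $\xi$ is

$$\prod_k\frac{(m_k-n_k)!}{m_k!}\times(\text{probability of its marks}).\tag{5}$$

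Take a configuration $\omega$ of positive probability in $A_\alpha\cap\{S=s\}$. Let $V$ be the smallest supported window around $\alpha$, with endpoints $(u,w)$. Choose a $(u,w)$-link $V'$ in one of $X_2,\dots,X_{N'}$. Exchange $V$ and $V'$, leaving the interior of $V'$ unmarked and keeping all other marks.

The result $\omega'$ is a configuration with skeleton $s$. It uses the same cards as $\omega$, and its first excursion has at most $\tau-1$ extra unmarked positions. Since $(1-1/\tau)^{\tau-1}\ge1/e$, formula (5) gives $P(\omega'\mid\xi)\ge P(\omega\mid\xi)/e$.

We now count the pairs $(\omega,V')$ that lead to a given $\omega'$. The windows around $\alpha$, up to and including $V$, are unchanged by the move. This remains true if $V$ reaches an end of $X_1$, because $V'$ then reaches the same end of its own excursion. So $V$ is still the smallest supported window around $\alpha$, and $\omega'$ determines $V$ and $(u,w)$.

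It remains only to locate $V'$ among the $(u,w)$-links of the first excursion of $\omega'$. The exchange raises the number of these links by at most one. As $g_{uw}\ge\pi$, there are at most $2C_1\Lambda g_{uw}/\pi$ choices.

Sum $P(\omega\mid\xi)/g_{uw}$ over all pairs $(\omega,V')$. Each $\omega$ has at least $(N'-1)g_{uw}/2$ choices of $V'$, so

$$\frac{N'-1}2\,P(A_\alpha,S=s\mid\xi)\le\frac{2eC_1\Lambda}\pi\,P(S=s\mid\xi).$$

This gives (4) when $C_2$ is large enough. ∎

### 4.3 Contraction of information

**Theorem 6.** *Under the assumptions of this section,*

$$I(S;F)\le C\Lambda\Big(\frac{\Lambda}{N\pi}H(S)+b_\tau\Big)+CR^{-10}.$$

*Proof.* The faces are independent, so the chain rule gives

$$I(S;\xi)\le\sum_\alpha I(S;\xi_\alpha\mid\xi_{-\alpha}).\tag{6}$$

We bound each term using $\beta_\alpha$, and then sum over cards.

*Part one.* Fix $\alpha$. Let $f=\mathrm{Law}(S\mid\xi)$ and $\bar f=\mathrm{Law}(S\mid\xi_{-\alpha})$, so that the term in (6) is $\mathbb E\,\mathrm{KL}(f\|\bar f)$. If $v$ is the probability of the face $\xi_\alpha$, then $f\le\bar f/v$. For $B\ge1$ we have the elementary inequality

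$$x\log x-x+1\le C(1+\log B)(\sqrt x-1)^2,\qquad0\le x\le B.$$

It yields $\mathrm{KL}(f\|\bar f)\le C(1+\log(1/v))\,\mathsf h^2(f,\bar f)$. There are at most $R$ faces with $v<R^{-50}$, and $\mathsf h^2\le2$. Hence

$$I(S;\xi_\alpha\mid\xi_{-\alpha})\le C\Lambda\,\mathbb E\,\mathsf h^2(f,\bar f)+CR^{-40}.$$

Let $f^-$ be the law of $S$ given $\xi$ when $\alpha$ is removed from its deck, and let $f^0=\mathrm{Law}(S\mid\xi,U_\alpha=0)$. Since $f^-$ does not depend on $\xi_\alpha$, convexity and the triangle inequality give

$$\mathbb E\,\mathsf h^2(f,\bar f)\le4\,\mathbb E\,\mathsf h^2(f,f^-)\le8\,\mathbb E\,\mathsf h^2(f,f^0)+8\,\mathbb E\,\mathsf h^2(f^0,f^-).$$

Removing a card that $X_1$ does not draw leaves $S$ unchanged. So $\mathbb E\,\mathsf h^2(f^0,f^-)\le2P(E_3^c)/(1-\theta)\le4R^{-50}$.

Bayes' rule gives $f^0(S)/f(S)=(1-\beta_\alpha)/(1-\theta)$. Using $|1-\sqrt x|\le|1-x|$, we get $\mathbb E\,\mathsf h^2(f,f^0)\le4\,\mathbb E(\beta_\alpha-\theta)^2$. Thus (6) becomes

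$$I(S;\xi)\le C\Lambda\sum_\alpha\mathbb E(\beta_\alpha-\theta)^2+CR^{-30}.\tag{7}$$

*Part two.* Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Given $\xi$, the $U_\alpha$ are independent, so

$$\sum_\alpha\mathbb E\,\mathrm{kl}(\beta_\alpha\|\theta)=\sum_\alpha I(U_\alpha;S\mid\xi)\le H(S).$$

Recall that $(\beta-\theta)^2\le2(\beta\vee\theta)\,\mathrm{kl}(\beta\|\theta)$. If $\beta_\alpha\le4\theta$, this bounds $(\beta_\alpha-\theta)^2$ by $8\theta\,\mathrm{kl}(\beta_\alpha\|\theta)$. If $\beta_\alpha>4\theta$, Lemma 5 gives $(\beta_\alpha-\theta)^2\le\beta_\alpha\le2\gamma_\alpha$. Therefore

$$\sum_\alpha\mathbb E(\beta_\alpha-\theta)^2\le8\theta H(S)+2b_\tau+2R^{-49}.$$

Combine this with (7) and Lemma 4. ∎

## 5 Consistency in the long sequence case

We can now bound the error of the reassembly estimator. The estimator does not use $\pi$, so the bound may be minimized over it.

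**Theorem 7.** *Let $X_1,\dots,X_N$ be iid from $p\in\mathcal M_L$, with mean length $\ell$, and let $\hat p$ be the reassembly estimator at lag $L$. For every $\pi\in(0,1]$,*

$$\frac1\ell\,\mathbb E\,W(\hat p,p)\le C\left(\frac{\Lambda^{5/2}}{\sqrt{N\pi}}+\Lambda^{3/2}\sqrt{\mu(\pi)}\right),\qquad\Lambda=\log(2N\ell).$$

*The constant $C$ is absolute. The second term vanishes if every transition has frequency at least $\pi$.*

*Proof.* By Proposition 1 we may assume $N\pi\ge C_0\Lambda$ and $\mu=\mu(\pi)\le1$.

The traces $Y_1,\dots,Y_N$ are iid excursions of the chain watched on states of frequency at least $\pi$. They satisfy the assumptions of Section 4. Let $F^Y$ be their pooled counts.

Given the traces, the deleted stretches are independent, and the law of each depends only on its two endpoints. So the conditional law of $F$ depends on the traces only through $F^Y$. For a skeleton $S_\tau$ of $Y_1$, it follows that $I(S_\tau;F)\le I(S_\tau;F^Y)$.

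Let $J\ge0$ be the least integer with $\mathbb E|Y_1|^2\le2^{J+2}\ell$. By (3), $2^J\le\ell/\pi\le R$. Fix $\tau=2^j$ with $j\le J$. We bound the two terms of Theorem 6.

For the entropy, compare $S_\tau$ with a random list that stops with probability $1-1/R$ at each stage and otherwise appends a uniform state. The skeleton has mean length at most $\ell/\tau$, and $\ell/\tau\ge1/R$. Hence

$$H(S_\tau)\le2\Lambda\ell/\tau+2/R\le C\Lambda\ell/\tau.$$

Next consider a step of reach $\rho$. If $\rho\le\tau$, it has a $\tau$-supported window with at most $2(\rho-1)$ interior positions. It is then unsheltered with probability at most $2(\rho-1)/\tau$. If $\rho>\tau$, the same bound holds trivially. So $b_\tau\le2\mu\ell/\tau$.

Theorem 6 now gives

$$\tau\,I(S_\tau;F)\le C\ell\Big(\frac{\Lambda^3}{N\pi}+\Lambda\mu\Big).$$

There are $J+1\le C\Lambda$ scales. By Theorem 3,

$$\mathbb E\,W(\mathrm{Law}(Y_1\mid F),\mathrm{Law}(Y_1))\le C\ell\Big(\frac{\Lambda^{5/2}}{\sqrt{N\pi}}+\Lambda^{3/2}\sqrt\mu\Big).$$

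Restoring the deleted states on both sides costs at most $2\,\mathbb E(|X_1|-|Y_1|)\le2\mu\ell$. Proposition 1 completes the proof. ∎

### 5.1 A single trajectory

The theorem also applies to the classical shuffle of one long sequence. For an irreducible finite chain, let $T$ be the largest expected number of steps needed to traverse a given transition from a given state.

**Corollary 8.** *Run such a chain from a state $s$ until its $M$th return. Call the trajectory $X$, and put $n=\mathbb E|X|$. Let $\hat p$ be uniform on the paths from $s$ with the same transition counts as $X$. Then*

$$\mathbb E\,W(\hat p,\mathrm{Law}(X))\le C\sqrt{nT}\,\log^{5/2}(2n).$$

*Proof.* The left side is at most $2n$, so assume $n\ge CT\log(2n)$.

Continue the trajectory forever and cut it into pieces. Each piece contains an independent geometric number, possibly zero, of excursions from $s$, with mean $g=2TM/n$. The mean return time $n/M$ is at most $T$, so $g\ge2$. With a leading $s$ and a stop symbol attached, the pieces are iid from a lag one model of mean length $2T+2$.

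Suppose an excursion from $s$ uses a given transition with probability $a$. Traversing it and then returning to $s$ takes at most $2T$ steps on average. Wald's identity gives $n/(Ma)\le2T$, that is, $ga\ge1$. The transition therefore has frequency $ga/(1+ga)\ge1/2$ among pieces.

Let $Z$ be the concatenation of the first $N$ pieces, where

$$N=\big\lfloor M/g-C\sqrt{(M/g)\log(2n)}\big\rfloor,$$

and let $M'$ be its number of excursions. Then $M'$ is independent of $X$. Bernstein's inequality gives $P(M'>M)\le1/n$, and

$$\mathbb E\,d(X,Z)\le(n/M)\,\mathbb E|M-M'|\le C\sqrt{nT\log(2n)}.\tag{8}$$

Let $V$ consist of the counts of $Z$ and the whole trajectory after $Z$. Given $V$ and the first $i-1$ pieces, piece $i$ follows the reassembly estimator of pieces $i,\dots,N$. Couple the pieces in turn to fresh ones. Theorem 7 gives

$$\mathbb E\,W(\mathrm{Law}(Z\mid V),\mathrm{Law}(Z))\le CT\log^{5/2}(2n)\sum_{i\le N}i^{-1/2}\le C\sqrt{nT}\log^{5/2}(2n).$$

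By (8), the same bound holds with $X$ in place of $Z$.

The variable $V$ determines $M'$, and on $\{M'\le M\}$ it determines the counts of $X$. Conditioning on those counts as well therefore adds at most $2nP(M'>M)\le2$. Dropping $V$ from the conditioning can only lower the expected distance, by convexity of $W$. ∎

*Remark 1.* For a chain with $D$ transitions, the direct use of Marton's method gives order $\sqrt{nDt_{\rm mix}\log n}$. Up to logarithms, Corollary 8 replaces $Dt_{\rm mix}$ by $T$. For the lazy walk on a two-dimensional torus with $m$ states, these are of order $m^2$ and $m\log m$ respectively.

### 5.2 Use in practice

If the burden satisfies $\mu(\pi)\le a\pi$ for all $\pi$, and $aN\ge\Lambda^2$, Theorem 7 gives error $C\Lambda^2(a/N)^{1/4}$ per letter.

The theorem controls all edit-Lipschitz statistics at once, including those that depend on the data. One example is the distance to the nearest training sequence. On average, generated sequences are as novel as fresh ones, up to the stated error.

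If no state other than $o$ can recur, every ordering of the observed cards gives an Eulerian circuit. Then $\hat p$ is the maximum likelihood model, which is also the BEAR posterior predictive in the limit of vanishing prior concentration. On graphs with cycles, we make no claim about those two estimators.

The result assumes exact counts and a well-specified Markov model. Small burden is a sufficient condition, and we do not claim it is necessary. The logarithmic factors are too large for the bound to guide the size of a real study.

## 6 Lower bounds

In this section we show that Theorem 7 has the right dependence on $N\pi$, that some logarithmic factor is needed, and that common kmers alone are not enough. The constructions have lag one and alphabets that grow with the problem, a setting that Theorem 7 covers.

We use the following consequence of the Varshamov–Gilbert bound and Fano's inequality [14, Chapter 2]. Let $p_\sigma$ be indexed by $\sigma\in\{\pm1\}^K$ with $K\ge32$, and suppose $N\,\mathrm{KL}(p_\sigma\|p_0)\le K/100$ for a fixed law $p_0$. Call $\sigma,\sigma'$ *separated* if they differ in at least $K/8$ places. If $W(p_\sigma,p_{\sigma'})\ge\delta$ for all separated pairs, every estimator has risk at least $\delta/4$ at some $\sigma$.

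**Lemma 9.** *Suppose that, of any two distinct paths with the same endpoints, the longer has at least $r\ge2$ steps. Then two excursions $x,y$ can be cut into corresponding pieces with the following property. For each unequal pair of pieces, the longer length $a$ is at least $r$, and these lengths satisfy $\sum a\le2d(x,y)$.*

*Proof.* Cut at the exactly matched positions of an optimal alignment. Corresponding pieces have the same endpoints, so an unequal pair has $a\ge r$. Its interior positions cost at least $a-1\ge a/2$ edits. ∎

**Theorem 10.** *Let $\ell$ be sufficiently large, and consider lag one models of mean length at most $\ell$ over arbitrary finite alphabets. Every estimator $\tilde p$ based on $N$ sequences satisfies the following.*

*(a) For each $\pi\le1/288$, there is a model with all transition frequencies at least $\pi$ such that*

$$\mathbb E\,W(\tilde p,p)\ge c\,\ell\min\Big\{1,\sqrt{\frac{\log\ell}{N\pi}}\Big\}.$$

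*(b) There is a model with at most $2\ell$ transitions and all state frequencies at least $1/4$ such that*

$$\mathbb E\,W(\tilde p,p)\ge c\,\ell\min\Big\{1,\frac{\ell^{1/4}}{\sqrt N}\Big\}.$$

*Proof of (a).* Take $r$ maximal subject to $m=r2^r\le\ell-1$. The wrapped butterfly has vertices $(z,i)\in\{0,1\}^r\times\mathbb Z_r$. A step from layer $i$ moves to layer $i+1$ and either keeps or flips bit $i$. Two paths shorter than $r$ with the same endpoints coincide.

Take $\kappa=\lfloor1/(288\pi)\rfloor$ copies, each with a base vertex in layer $0$. Give each pair $\{(z,i),(z\oplus e_i,i)\}$ in each copy a sign $\sigma$, so that $K=\kappa m/2$. Flip with probability $(1+\epsilon\sigma)/2$, where

$$\epsilon^2=\tfrac1{200}\min\{1/r,\ \kappa/N\}.$$

A sequence starts at the base of a uniformly chosen copy and stops when it would return there. Lemma 9 applies to these sequences.

The chain in each copy is doubly stochastic, so an excursion in that copy visits each vertex once on average. The mean length is $m+1$. Also $\mathrm{KL}(p_\sigma\|p_0)\le m\epsilon^2$, where $p_0$ has $\epsilon=0$. So the divergence condition holds.

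*Frequencies.* Within a copy, let $\psi$ be the probability of reaching a non-base vertex $k$ before the base. Let $a_k$ be the probability that an excursion visits $k$. The mean number of visits is one, so $a_k$ is also the probability of escaping from $k$ to the base. Double stochasticity gives

$$\tfrac12\sum_{x,y}P(x,y)(\psi(x)-\psi(y))^2=\sum_x\psi(x)(\psi-P\psi)(x)=a_k.$$

Every edge has probability at least $1/4$. So the squared increments of $\psi$ over edges sum to at most $8a_k$.

Join the base to $k$ by a random path in three phases: $r$ uniform steps, then non-flipping steps to the layer of $k$, then the unique $r$-step path to $k$. In the first and last phases, the squared probabilities of using each edge sum to $\sum_{t=1}^r2^{-t}\le1$. In the middle phase they sum to at most $r2^{-r}\le1$.

Along the path $\psi$ rises by one, so Cauchy–Schwarz gives $1\le3\sqrt{8a_k}$. Thus $a_k\ge1/72$, and every transition has frequency at least $1/(288\kappa)\ge\pi$.

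*Separation.* After its first step, a sequence splits into $r$-step blocks that start in layer $0$. Let $Q_\sigma$ be the law of a block started at a uniform layer $0$ vertex of a uniform copy. For a set $B$ of blocks, the count $\phi_B$ has mean $2^rQ_\sigma(B)$.

In Lemma 9, an unequal pair of pieces meets at most $3a/r$ blocks of either sequence. Hence $|\phi_B(x)-\phi_B(y)|\le6d(x,y)/r$, and

$$W(p_\sigma,p_{\sigma'})\ge\tfrac m6\,\mathrm{TV}(Q_\sigma,Q_{\sigma'}).$$

Let $\chi_t=\pm1$ indicate whether the step from $k_t$ flips. Then

$$f_\sigma=\frac{dQ_\sigma}{dQ_0}=\prod_t\big(1+\epsilon\sigma(k_t)\chi_t\big).$$

Under $Q_0$, the products $\sigma(k_t)\chi_t$ are independent uniform signs. Bonami's inequality [4, Chapter 5] gives

$$\|f_\sigma-1\|_4^2\le(1+3\epsilon^2)^r-1\le C\epsilon^2r.$$

Now let $\sigma,\sigma'$ be separated, and put $\Phi=\sum_t(\sigma-\sigma')(k_t)\chi_t$. Under $Q_0$ we have $\|\Phi\|_2\le2\sqrt r$. Under both $Q_\sigma$ and $Q_{\sigma'}$, each $k_t$ is uniform in its layer, so the two means of $\Phi$ differ by at least $\epsilon r/2$. Cauchy–Schwarz gives $\|f_\sigma-f_{\sigma'}\|_2\ge\epsilon\sqrt r/4$.

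Hölder's inequality, in the form $\|g\|_2^3\le\|g\|_1\|g\|_4^2$, now yields $\mathrm{TV}(Q_\sigma,Q_{\sigma'})\ge c\epsilon\sqrt r$. We may take $\delta=cm\epsilon\sqrt r$. Since $m\asymp\ell$, $r\asymp\log\ell$ and $\kappa\asymp1/\pi$, this proves (a).

*Proof of (b).* Take $m$ even and maximal subject to $m^2+1\le\ell$. Use blocks numbered $0,\dots,m-1$, each a string of $m$ letters of its own. A sequence begins with block $0$. After block $i$ it jumps to $j$ with probability $(1+\epsilon A_{ij})/m$, and a jump to $0$ means stopping.

Tile the matrix $A$ with $K=m^2/4$ copies of $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, with signs given by $\sigma$. Set $\epsilon^2=\min\{1,m/N\}/400$.

The jump matrix is doubly stochastic. So the mean length is $m^2+1$, and $\mathrm{KL}(p_\sigma\|p_0)\le m\epsilon^2$. There are at most $2m^2$ transitions. Each block occurs with probability at least $(1-\epsilon)/2\ge1/4$.

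For separated $\sigma,\sigma'$, let $\phi$ be the sum of $(A-A')_{ij}$ over the jumps of a sequence. Its two means differ by

$$\frac\epsilon m\sum_{i,j}(A-A')_{ij}^2\ge\frac{\epsilon m}2.$$

Lemma 9 applies with $r=m$. Each piece in an unequal pair contains at most $2a/m$ jumps, so $|\phi(x)-\phi(y)|\le16\,d(x,y)/m$. We may therefore take $\delta=\epsilon m^2/32$. ∎

*Remark 2.* Fix a small $\pi$ and a small target error per letter. For well-specified models over arbitrary finite alphabets with all transition frequencies at least $\pi$, the minimax number of sequences lies between constant multiples of $\log\ell$ and $\log^5\ell$. The exact exponent remains open.
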